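# The Cost of Relaxing Generalized Shift-Splitting Preconditioners for Double Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized shift-splitting (GSS) preconditioner $\Theta+\omega\mathcal B$ has two relaxed variants, RGSS-I and RGSS-II, obtained by deleting one or two blocks of the shift $\Theta$. In this paper, we ask whether deleting them helps and how much it can cost. We assume symmetric positive definite diagonal blocks and $\omega\ge1$, and we measure a method by its delay $(1-\vartheta)^{-1}-\omega$, where $\vartheta$ is the spectral radius of its iteration matrix. If the deleted blocks lie below an explicit threshold, GSS is strictly faster than both relaxed variants. For arbitrary positive definite shifts, deleting both blocks multiplies the delay by at most $2m$, where $m$ is the number of constraints, and this constant is best possible. Passing from RGSS-I to RGSS-II has worst-case cost of order $m^\gamma$, where $\gamma<1$ is determined by a bound on the ratio of two Schur complements. Passing from GSS to RGSS-I can square $(1-\vartheta)^{-1}$, up to a constant. For two-by-two block problems, we find an optimal primal shift explicitly. Finally, we construct problems on which GMRES terminates within three steps with GSS but, for suitable right-hand sides, almost stagnates for $m-1$ steps with either relaxed variant.

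## 1 Introduction

Let $n\ge m\ge l\ge1$. We study the double saddle point problem (DSPP)

$$
\mathcal B\mathbf u:=\begin{bmatrix}A&0&B^T\\0&D&C\\-B&-C^T&0\end{bmatrix}\begin{bmatrix}x\\y\\z\end{bmatrix}=\mathbf b, \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{l\times l}$ are symmetric positive definite (SPD), and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ have full row rank. Discretized optimal control and incompressible flow problems are typical sources of such systems; see [5] for a recent survey.

Shift-splitting goes back to Bai, Yin and Su [3]. For (1.1), Ahmad and Khatun [1] introduced the generalized shift-splitting (GSS) preconditioner

$$
\mathcal P(P,Q)=\Theta+\omega\mathcal B,\qquad \Theta=\operatorname{diag}(P,Q,R),
$$

with $\omega>0$ and SPD matrices $P,Q,R$. (We absorb their scalars $\alpha,\beta,\tau$ into these matrices.) With the aim of improving efficiency, they also proposed the relaxed preconditioners $\mathcal P(0,Q)$ and $\mathcal P(0,0)$, called RGSS-I and RGSS-II. Each preconditioner induces a stationary method with iteration matrix $\mathcal G(P,Q)=I-\mathcal P(P,Q)^{-1}\mathcal B$. For $\omega=1$, GSS and RGSS-II are, in weighted norms, the proximal and the classical method of multipliers [18].

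Shift blocks are deleted in the same way by Cao, Du and Niu [7], Salkuyeh, Masoudi and Hezari [19], Cao [6], and Ahmad and Khatun [2]. The usual motivation is that a relaxed preconditioner is closer to the coefficient matrix. For regular splittings, a smaller remainder does give a smaller spectral radius [20]. For shift-splitting, these papers analyze each preconditioner separately and compare them experimentally. We know of no theorem that orders the methods or bounds the loss caused by relaxation. Motivated by this, we ask: *does relaxation speed up GSS, and by how much can it slow it down?*

For $\omega\ge1$, define the **delay**

$$
\delta(P,Q)=\frac1{1-\vartheta(\mathcal G(P,Q))}-\omega .
$$

Asymptotically, reducing the error by the factor $e$ takes between $\omega+\delta-1$ and $\omega+\delta$ steps. The choice $\Theta=0$ gives $\delta=0$, so $\delta$ is the part of this count caused by the shift. We write $\delta_{\rm GSS},\delta_{\rm I},\delta_{\rm II}$ for the three delays and $\vartheta_{\rm GSS},\vartheta_{\rm I},\vartheta_{\rm II}$ for the three spectral radii. Put

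$$
S_1=BA^{-1}B^T,\quad S_2=C^TD^{-1}C,\quad S=S_1+S_2,\quad \zeta=\lambda_{\max}(S^{-1}R).
$$

For $\omega\ge1$, we prove the following.

- If $P\preceq\frac\zeta4A$ and $Q\preceq\frac\zeta4D$, then $\delta_{\rm GSS}<\delta_{\rm I}\le\delta_{\rm II}$. In this range the delay is a nonincreasing function of $P$ and $Q$.
- For all shifts, $\delta_{\rm II}\le2m\,\delta_{\rm GSS}$, and the constant $2m$ is best possible.
- Under the condition $S_2\preceq\tan^2(\gamma\pi/2)S_1$ with fixed $0<\gamma<1$, the worst case of $\delta_{\rm II}/\delta_{\rm I}$ has exact order $m^\gamma$.
- The ratio $\delta_{\rm I}/\delta_{\rm GSS}$ is unbounded already for matrices of order five. In fixed dimension, the loss is at most quadratic, and it can be quadratic.
- If the second block row and column of (1.1) are absent, the minimum of the delay over $P$ is exactly $\operatorname{tr}(S^{-1}R)/(2m)$.
- GMRES can terminate within three steps with GSS and yet almost stagnate for $m-1$ steps with either relaxed variant.

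Several of our tools come from elsewhere. The indefinite symmetry of saddle point matrices was exploited by Benzi and Simoncini [4]. The constant $4$ also appears in their condition for a real spectrum, which involves the other end of the spectrum of the Schur complement. Monotonicity of real eigenvalues is familiar for damped systems [10, 15], as is optimization by making all eigenvalues coalesce [11]. Trace formulas for the best decay rate under an arbitrary skew-symmetric perturbation are proved in [14, 16], and we borrow from [16] the use of a basis with constant diagonal.

Section 2 collects properties of the iteration matrices. Section 3 proves the comparison theorem, and Section 4 bounds the cost of each relaxation. Section 5 discusses the choice of the shifts. Section 6 treats GMRES, and Section 7 concludes.

**Notation.** We denote by $\sigma(\cdot)$, $\vartheta(\cdot)$ and $W(\cdot)$ the spectrum, spectral radius and numerical range. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the 2-norm and the Frobenius norm, and $\preceq$ is the Loewner order. We set $\mathbf A=\operatorname{diag}(A,D)$, $\mathbf B=[B\ \ C^T]$ and $\mathbf P=\operatorname{diag}(P,Q)$. The matrix $R$ is always SPD. In $\delta(P,Q)$ we allow $P,Q\succeq0$, whereas the subscripts GSS, I and II refer to SPD matrices $P$ and $Q$. Unless stated otherwise, $\omega\ge1$.

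## 2 Properties of the GSS and relaxed iteration matrices

The rank of $C$ plays no role in this section, and $l=0$ is allowed. Define

$$
T=T(P,Q)=\Theta^{1/2}\mathcal B^{-1}\Theta^{1/2},\qquad g(\lambda)=1-\frac1{\omega+\lambda}.
$$

**Proposition 2.1.** *Let $P,Q\succeq0$. Then $\sigma(\mathcal G(P,Q))=g(\sigma(T))$, and*

$$
T=\begin{bmatrix}X&-Y^T\\Y&Z\end{bmatrix},\qquad X=X^T\succeq0,\qquad Z=R^{1/2}S^{-1}R^{1/2}. \tag{2.1}
$$

*The matrices $T(0,Q)$ and $T(0,0)$ are obtained from $T(P,Q)$ by setting its first $n$, respectively $n+l$, rows and columns to zero.*

*Proof.* Block elimination gives

$$
\mathcal B^{-1}=\begin{bmatrix}\mathbf A^{-1}-\mathbf A^{-1}\mathbf B^TS^{-1}\mathbf B\mathbf A^{-1}&-\mathbf A^{-1}\mathbf B^TS^{-1}\\S^{-1}\mathbf B\mathbf A^{-1}&S^{-1}\end{bmatrix}.
$$

The leading block is positive semidefinite because $\mathbf A^{-1/2}\mathbf B^TS^{-1}\mathbf B\mathbf A^{-1/2}$ is an orthogonal projector. This proves (2.1) and the last assertion. The symmetric part of $T$ is $\operatorname{diag}(X,Z)\succeq0$, so $\sigma(\mathcal B^{-1}\Theta)=\sigma(T)$ lies in the closed right half-plane. Hence $\mathcal P=\mathcal B(\omega I+\mathcal B^{-1}\Theta)$ is nonsingular, and $\mathcal G=g(\mathcal B^{-1}\Theta)$. ∎

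All three methods converge for $\omega\ge1$, since

$$
1-|g(\lambda)|^2=\frac{2\Re\lambda+2\omega-1}{|\omega+\lambda|^2}. \tag{2.2}
$$

**Proposition 2.2.** *Let $P,Q\succeq0$ and $\delta=\delta(P,Q)$.*

*(i) Every $\lambda\in\sigma(T)$ satisfies $\Re\lambda\le|\omega+\lambda|-\omega\le\delta$. If $\omega=1$, then also $|\lambda|\le\delta$.*

*(ii) If $t>0$ is an eigenvalue of $T$ and $\sigma(T)$ lies in the closed disc with diameter $[0,t]$, then $\delta=t$. In particular, $\delta_{\rm II}=\zeta$.*

*Proof.* (i) We have $(\omega+\delta)^{-1}\le1-|g(\lambda)|\le|1-g(\lambda)|=|\omega+\lambda|^{-1}$. For $\omega=1$, use $|\lambda|/(1+|\lambda|)\le|g(\lambda)|\le\delta/(1+\delta)$.

(ii) The real Möbius map $g$ sends this disc onto the disc with diameter $[g(0),g(t)]\subset[0,1)$. Thus $\vartheta(\mathcal G)=g(t)$, which means $\delta=t$. Finally, $T(0,0)=\operatorname{diag}(0,Z)$ and $\lambda_{\max}(Z)=\zeta$. ∎

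## 3 Comparison of the GSS method with its two relaxed variants

This section shows that the expected order of the three methods is reversed below an explicit threshold.

**Theorem 3.1.** *On the set*

$$
0\preceq P\preceq\tfrac\zeta4A,\qquad 0\preceq Q\preceq\tfrac\zeta4D, \tag{3.1}
$$

*the delay $\delta(P,Q)$ is nonincreasing in $P$ and $Q$ with respect to the Loewner order. For SPD matrices $P,Q$ in this set,*

$$
\frac\zeta2=\delta\!\left(\tfrac\zeta4A,\tfrac\zeta4D\right)\le\delta_{\rm GSS}<\delta_{\rm I}\le\delta_{\rm II}=\zeta ,
$$

*and $\delta_{\rm I}<\delta_{\rm II}$ if $l=m$. For every DSPP, the monotonicity fails if $\zeta/4$ in (3.1) is replaced by a larger number.*

*Proof.* Put $M=\mathbf A^{-1/2}\mathbf P\mathbf A^{-1/2}$ and $E=\mathbf A^{-1/2}\mathbf B^TR^{-1/2}$. Then $\sigma(M)\subset[0,\zeta/4]$ and $\lambda_{\min}(E^TE)=1/\zeta$. For $\lambda\notin\sigma(M)$, define

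$$
\begin{aligned}
F(\lambda)&=\lambda^2E^T(\lambda I-M)^{-1}E\\
&=\lambda^2R^{-1/2}\left[B(\lambda A-P)^{-1}B^T+C^T(\lambda D-Q)^{-1}C\right]R^{-1/2}.
\end{aligned}
$$

Taking a Schur complement, we obtain

$$
\det(\lambda\mathcal B-\Theta)=\det(\lambda\mathbf A-\mathbf P)\,\det R\,\det(F(\lambda)-I). \tag{3.2}
$$

Thus such a $\lambda$ belongs to $\sigma(T)$ if and only if $1\in\sigma(F(\lambda))$.

First, let $\lambda$ be a nonreal eigenvalue of $T$, and let $F(\lambda)v=v\ne0$. For real $\mu$,

$$
\Im\frac{\lambda^2}{\lambda-\mu}=\Im\lambda\left(1-\frac{\mu^2}{|\lambda-\mu|^2}\right).
$$

Expand $Ev\neq0$ in eigenvectors of $M$. The equation $\Im(v^*F(\lambda)v)=0$ then forces $|\lambda-\mu|\le\mu$ for some $\mu\in\sigma(M)$. Consequently, $|\lambda-\zeta/4|\le\zeta/4$.

Next, let $\lambda\ge\zeta/2$ be real. For $0\le\mu\le\zeta/4$, the function $\lambda^2/(\lambda-\mu)$ increases strictly to infinity on this half-line. Its value at $\zeta/2$ is at most $\zeta$. Hence $f(\lambda)=\lambda_{\min}(F(\lambda))$ increases strictly to infinity, and $f(\zeta/2)\le1$.

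Let $\lambda_*\ge\zeta/2$ be the unique solution of $f(\lambda_*)=1$. It is an eigenvalue of $T$, and $T$ has no larger real eigenvalue. All eigenvalues therefore lie in the disc with diameter $[0,\lambda_*]$, and Proposition 2.2 gives

$$
\delta(P,Q)=\lambda_* .
$$

Increasing $P$ or $Q$ within (3.1) increases $F(\lambda)$ for every $\lambda\ge\zeta/2$, so it cannot increase $\lambda_*$. Replacing $0$ by an SPD matrix $P$ adds a positive definite matrix to $F(\lambda)$, because $B$ has full row rank. Hence $\delta_{\rm GSS}<\delta_{\rm I}$. The same argument applies to $Q$ when $C$ is nonsingular, that is, when $l=m$.

Finally, let $\mathbf P=p\mathbf A$ with $p>0$. Then (3.2) shows that the roots of $\lambda^2-\zeta\lambda+\zeta p$ are eigenvalues of $T$. For $p=\zeta/4$ we get $\lambda_*=\zeta/2$. For $p>\zeta/4$ the roots are nonreal with real part $\zeta/2$, so $\delta(pA,pD)\ge|\omega+\lambda|-\omega>\zeta/2$. This proves the last assertion. ∎

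**Remark 3.1.** The location of $\sigma(T)$ does not depend on $\omega$. Under (3.1), we have $\vartheta(\mathcal G)\le\max\{-g(0),g(\lambda_*)\}$ for every $\omega>0$. Equality holds for the relaxed variants, which have $0\in\sigma(T)$. Thus $\vartheta_{\rm GSS}\le\vartheta_{\rm I}\le\vartheta_{\rm II}$ also holds for $0<\omega<1$.

**Remark 3.2.** The advantage of GSS is asymptotic and cannot be seen in its one-step contraction factor. In the $\Theta$-norm, this factor is $\varrho=\|g(T)\|\le1$. For a unit vector $v$, write $Tv=\lambda v+w$ with $w\perp v$. Then

$$
|\lambda+\omega-1|^2+\|w\|^2\le\varrho^2\left(|\lambda+\omega|^2+\|w\|^2\right),
$$

so $|g|\le\varrho$ on $W(T)$. By Proposition 2.1, $W(T)$ contains the nonzero eigenvalues of $T(0,Q)$ and $T(0,0)$. Since $0\le g(0)<g(\zeta)$, we get $\varrho\ge\max\{\vartheta_{\rm I},\vartheta_{\rm II}\}$.

## 4 Sharp bounds for the cost of relaxation

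We now drop the restriction (3.1). We first delete both shift blocks together, and then one at a time. The first bound rests on the finite-dimensional case of Pontryagin's theorem.

**Lemma 4.1** ([12, Chapter 5]). *Let $J$ be a nonsingular Hermitian matrix with $m$ positive eigenvalues, and let $JT$ be Hermitian. Then $T$ has an $m$-dimensional complex invariant subspace on which $u^*Ju\ge0$.*

**Theorem 4.1.** *For all $P,Q\succeq0$,*

$$
\delta(P,Q)\ge\frac{\operatorname{tr}(S^{-1}R)}{2m}. \tag{4.1}
$$

*In particular, $\delta_{\rm II}\le2m\min\{\delta_{\rm GSS},\delta_{\rm I}\}$.*

*Proof.* By (2.1), Lemma 4.1 applies with $J=\operatorname{diag}(-I_{n+l},I_m)$. Every vector $(\mathbf x,z)$ of the resulting subspace satisfies $\|\mathbf x\|\le\|z\|$. The subspace is therefore the graph $\{(Kz,z)\}$ of a matrix $K$ with $\|K\|\le1$. The columns of

$$
U=\begin{bmatrix}K\\I\end{bmatrix}(I+K^*K)^{-1/2}
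$$

form an orthonormal basis of it, and $\sigma(U^*TU)\subset\sigma(T)$. Using Proposition 2.2(i) and $X\succeq0$, we find

$$
m\,\delta\ge\Re\operatorname{tr}(U^*TU)=\operatorname{tr}\left(U^*\operatorname{diag}(X,Z)U\right)\ge\operatorname{tr}\left(Z(I+K^*K)^{-1}\right)\ge\tfrac12\operatorname{tr}Z .
$$

Since $\operatorname{tr}Z=\operatorname{tr}(S^{-1}R)\ge\zeta=\delta_{\rm II}$, both assertions follow. ∎

Sharpness for GSS is proved in Corollary 5.1. For RGSS-I, the cost depends on how the Schur complement is divided between $S_1$ and $S_2$. For $0<\gamma<1$, put

$$
\phi=\gamma\pi/2,\qquad \Sigma_\phi=\{\lambda\ne0:|\arg\lambda|\le\phi\}.
$$

We use the theorem of Crouzeix and Palencia [8]: if $h$ is holomorphic near $W(V)$, then $\|h(V)\|\le(1+\sqrt2)\max_{W(V)}|h|$. Combining such a bound with a Blaschke product that annihilates $V$ is a standard device; see [17].

**Lemma 4.2.** *If $V$ has order $N$ and $W(V)\subset\Sigma_\phi$, then $\|V\|\le5(2N)^\gamma\vartheta(V)$.*

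*Proof.* By increasing $\gamma$ slightly and passing to the limit, we may assume that $W(V)$ lies in the open sector. Let $q=1/\gamma$ and $\varrho=\vartheta(V)$. Put $u_j=\lambda_j^q$, where $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $V$. On the open sector, define

$$
b(\lambda)=\prod_{j=1}^N\frac{\lambda^q-u_j}{\lambda^q+\bar u_j},\qquad h(\lambda)=\lambda(1-b(\lambda)).
$$

Every factor of $b$ has modulus at most one. The Cayley–Hamilton theorem gives $b(V)=0$, so $h(V)=V$.

Let $r=(2N)^\gamma\varrho$. If $|\lambda|\le r$, then $|h(\lambda)|\le2r$. If $|\lambda|\ge r$, then $|\lambda^q+\bar u_j|\ge|\lambda|^q/2$, and hence

$$
|1-b(\lambda)|\le\sum_{j=1}^N\frac{2\Re u_j}{|\lambda^q+\bar u_j|}\le\frac{4N\varrho^q}{|\lambda|^q}=2\left(\frac r{|\lambda|}\right)^q\le\frac{2r}{|\lambda|}.
$$

Thus $|h|\le2r$ on $W(V)$, and $\|V\|\le2(1+\sqrt2)r\le5r$. ∎

**Theorem 4.2.** *Let $0<\gamma<1$ and $\phi=\gamma\pi/2$, and consider the condition*

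$$
S_2\preceq\tan^2\!\phi\;S_1. \tag{4.2}
$$

*(i) If (4.2) holds, then $\delta_{\rm II}\le5(4m)^\gamma\sec\phi\;\delta_{\rm I}$. For $\omega=1$, the factor $\sec\phi$ can be omitted.*

*(ii) For every $m$, the supremum of $\delta_{\rm II}/\delta_{\rm I}$ over all problems with $n=l=m$ satisfying (4.2), and all SPD $Q,R$, is at least $m^\gamma$.*

*(iii) Without condition (4.2), this supremum equals $2m$.*

*Proof.* (i) Eliminating $A$ from $\mathcal B$ shows that $T(0,Q)=\operatorname{diag}(0,\widehat T)$, where

$$
\widehat T=\widehat\Theta^{1/2}\mathcal C^{-1}\widehat\Theta^{1/2},\qquad\widehat\Theta=\operatorname{diag}(Q,R),\qquad\mathcal C=\begin{bmatrix}D&C\\-C^T&S_1\end{bmatrix}.
$$

For $u=(y,z)$, we have $u^*\mathcal Cu=y^*Dy+z^*S_1z+2i\,\Im(y^*Cz)$. Therefore $W(\mathcal C)\subset\Sigma_\phi$ if and only if

$$
\|D^{-1/2}CS_1^{-1/2}\|\le\tan\phi, \tag{4.3}
$$

which is equivalent to (4.2). Inversion and nonsingular congruence preserve the inclusion of the numerical range in $\Sigma_\phi$, so $W(\widehat T)\subset\Sigma_\phi$. The matrix $\widehat T$ has order $l+m\le2m$ and contains $Z$ as a principal submatrix. Lemma 4.2 yields

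$$
\delta_{\rm II}=\|Z\|\le\|\widehat T\|\le5(4m)^\gamma\vartheta(\widehat T).
$$

By Proposition 2.2(i), $\vartheta(\widehat T)\le\delta_{\rm I}\sec\phi$, and $\vartheta(\widehat T)\le\delta_{\rm I}$ if $\omega=1$.

(ii) Put $N=2m$ and

$$
\psi(w)=\left(\frac{1+w}{1-w}\right)^\gamma=\sum_{k\ge0}\psi_kw^k .
$$

Let $V$ be the upper triangular Toeplitz matrix with first row $(\psi_0,\dots,\psi_{N-1})$. Its limit as $\gamma\to1$ is the extremal matrix of Davies and Simon [9]. Clearly $\sigma(V)=\{1\}$. The function $\psi$ belongs to the Hardy space $H^1$, and its boundary values have argument $\pm\phi$ almost everywhere. The identity

$$
u^*Vu=\frac1{2\pi}\int_0^{2\pi}\psi(e^{is})\Big|\sum_ku_ke^{-iks}\Big|^2ds
$$

therefore gives $W(V)\subset\Sigma_\phi$.

The reversal matrix $\Pi$ satisfies $\Pi V\Pi=V^T$. Choose a real orthonormal basis in which $\Pi=\operatorname{diag}(-I_m,I_m)$. In this basis, $V^{-1}$ has the block form of $\mathcal C$, with $D$ and $S_1$ SPD and with (4.3) satisfied. Complete it to a problem (1.1) by taking $A=I$ and $B=S_1^{1/2}$, and let $Q=R=I$. Then $\widehat T=V$, so $\delta_{\rm I}=1$.

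The unit vector $v=N^{-1/2}(1,\dots,1)^T$ of the original basis is fixed by $\Pi$. It thus lies in the last block, and $\delta_{\rm II}\ge v^TVv$. Now $Nv^TVv=\sum_{k<N}(N-k)\psi_k$ is the coefficient of $w^{N-1}$ in

$$
\frac{(1+w)^\gamma}{1-w}\,(1-w)^{-1-\gamma}.
$$

The coefficients of the first factor are the partial sums of $\sum_k\binom\gamma k$. They are at least $1$, because from $k=1$ on the terms alternate in sign, start positive and decrease in modulus. The second factor has positive coefficients. Comparing with $(1-w)^{-2-\gamma}$, we obtain

$$
v^TVv\ge\prod_{k=2}^N\left(1+\frac\gamma k\right)\ge\prod_{k=2}^N\left(1+\frac1k\right)^\gamma=\left(\frac{N+1}2\right)^\gamma>m^\gamma .
$$

If $C$ happens to be singular, replace it by a nearby nonsingular matrix satisfying (4.3). The delays depend continuously on $C$.

(iii) As $\gamma\to1$, we have $\psi_k\to2$ for $k\ge1$, so $v^TVv\to N=2m$. The upper bound is Theorem 4.1. ∎

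It remains to compare RGSS-I with GSS. Here no bound on the ratio of the delays exists.

**Theorem 4.3.** *Let $N=n+l+m$. For all SPD shifts,*

$$
1-\vartheta_{\rm I}\ge\frac{(1-\vartheta_{\rm GSS})^2}{8N^2}. \tag{4.4}
$$

*The exponent $2$ is optimal. For each $\omega\ge1$ there is a sequence of problems and shifts with $(n,l,m)=(2,1,2)$ along which $\vartheta_{\rm GSS}\to1$ and $1-\vartheta_{\rm I}=O\big((1-\vartheta_{\rm GSS})^2\big)$. In particular, $\delta_{\rm I}/\delta_{\rm GSS}\to\infty$.*

*Proof.* Put $k=\omega+\delta_{\rm GSS}$. Let $\Lambda+U$ be a Schur form of $T(P,Q)$, with $\Lambda$ diagonal and $U$ strictly upper triangular. Its Hermitian part $H\succeq0$ has strictly upper triangular part $U/2$. By Proposition 2.2(i),

$$
\|U\|_F\le\sqrt2\,\|H\|_F\le\sqrt2\operatorname{tr}H\le\sqrt2Nk,\qquad\|\omega I+\Lambda\|\le k .
$$

Hence $\|\omega I+T(P,Q)\|\le2Nk$. Proposition 2.1 now shows that $|\omega+\lambda|\le2Nk$ for every $\lambda\in\sigma(T(0,Q))$. By (2.2), $1-\vartheta_{\rm I}^2\ge(2Nk)^{-2}$, which implies (4.4).

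For the second assertion, take $\Theta=tI$ and

$$
A=\begin{bmatrix}\varepsilon&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&\varepsilon\\1&1\end{bmatrix},\qquad C=[1\ \ 1],\qquad D=\varepsilon .
$$

These data are admissible for $\varepsilon>0$. At $\varepsilon=0$, the coefficient matrix acts as

$$
\mathcal B_0(x_1,x_2,y,z_1,z_2)=(z_2,\ x_2+z_2,\ z_1+z_2,\ -y,\ -x_1-x_2-y).
$$

If $\mathcal B_0u=\theta u$, then $\Re\theta\,\|u\|^2=|x_2|^2$. Suppose that $\Re\theta=0$. Then $x_2=0$, and the second row gives $z_2=0$. For $\theta\ne0$, rows one, five and three give $x_1=y=z_1=0$. For $\theta=0$, rows three, four and five give the same conclusion. Thus

$$
c_0=\min\{\Re\theta:\theta\in\sigma(\mathcal B_0)\}>0 .
$$

Applying (2.2) to $\lambda=t/\theta$, we find $1-\vartheta_{\rm GSS}\sim c_0/t$ as $t\to\infty$.

On the other hand, solving $\mathcal B_0u=(0,0,q,r_1,r_2)$ gives $(y,z_1,z_2)=(-r_1,q,0)$. Hence $\sigma(T(0,Q))=\{0,\pm it\}$, and

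$$
1-\vartheta_{\rm I}^2=\frac{2\omega-1}{\omega^2+t^2}.
$$

Since $\mathcal B_0$ is nonsingular, both spectral radii are continuous at $\varepsilon=0$. For each $t$, choose $\varepsilon>0$ so small that $1-\vartheta_{\rm GSS}$ and $1-\vartheta_{\rm I}$ change by at most a factor of two, and let $t\to\infty$. ∎

## 5 Discussion on the selection of the shift matrices

Keep $R$ and $\omega$ fixed. Theorems 3.1 and 4.1 show that, for every DSPP,

$$
\frac{\operatorname{tr}(S^{-1}R)}{2m}\le\inf_{P,Q}\delta(P,Q)\le\frac{\lambda_{\max}(S^{-1}R)}2=\frac{\delta_{\rm II}}2. \tag{5.1}
$$

Full relaxation is therefore never optimal. For the classical two-by-two block problem, the lower bound is always attained.

**Theorem 5.1.** *Let $l=0$, so that $S=BA^{-1}B^T$, and put $t_0=\operatorname{tr}(S^{-1}R)/(2m)$. Then the minimum of the delay over all SPD matrices $P$ is $t_0$. Equivalently,*

$$
\min_P\vartheta(\mathcal G)=1-\frac1{\omega+t_0}.
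$$

*Proof.* The proof of (4.1) remains valid for $l=0$, so it suffices to construct $P$. Let $Z_0=S^{-1/2}RS^{-1/2}$. There is an orthonormal basis in which all diagonal entries of $Z_0$ equal $2t_0$. Indeed, choose a unit vector with Rayleigh quotient $2t_0$ and repeat on its orthogonal complement.

Let $L$ be the matrix that, in this basis, is the upper triangular part of $Z_0$ with its diagonal halved. Then $L+L^T=Z_0$ and $\sigma(L)=\{t_0\}$. Define

$$
H=Z_0^{-1/2}L^TLZ_0^{-1/2},\qquad U=A^{-1/2}B^TS^{-1/2},
$$

$$
P=A^{1/2}\left(UHU^T+t_0(I-UU^T)\right)A^{1/2}.
$$

The columns of $U$ are orthonormal and $H$ is SPD, so $P$ is SPD. Moreover,

$$
B(\lambda A-P)^{-1}B^T=S^{1/2}(\lambda I-H)^{-1}S^{1/2}.
$$

By (3.2), $\det(\lambda\mathcal B-\Theta)$ is a nonzero constant times

$$
(\lambda-t_0)^{n-m}\det(\lambda^2I-\lambda Z_0+Z_0H).
$$

A similarity by $Z_0^{1/2}$ turns the last matrix into

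$$
\lambda^2I-\lambda(L+L^T)+L^TL=(\lambda I-L^T)(\lambda I-L),
$$

whose determinant is $(\lambda-t_0)^{2m}$. Hence $\sigma(T)=\{t_0\}$, and Proposition 2.2(ii) completes the proof. ∎

**Corollary 5.1.** *For all $n\ge m\ge l\ge1$, the supremum of $\delta_{\rm II}/\delta_{\rm GSS}$ over all problems (1.1) and all SPD shifts is $2m$.*

*Proof.* Take a two-by-two block problem with $S=I$ and $R=\operatorname{diag}(1,\eta,\dots,\eta)$, where $\eta>0$, and choose $P$ as in Theorem 5.1. The ratio of its delays is $2m/(1+(m-1)\eta)$. Adjoin $D=I_l$, $C=\varepsilon[I_l\ \ 0]$ and $Q=\varepsilon I_l$. As $\varepsilon\to0$, the matrix $T$ tends to that of the smaller problem with zero rows and columns inserted, so the delays converge. Now let $\eta\to0$ and use Theorem 4.1. ∎

**Remark 5.1.** The matrix $P$ in Theorem 5.1 requires knowledge of $S$, so it serves as a benchmark and not as a practical rule. Condition (3.1), in contrast, arises naturally. The Poisson control example of [1] has $A=\nu M_h$, $B=K_h$ and $D=-C=M_h$, where $M_h$ and $K_h$ are the mass and stiffness matrices. The shifts used there are $\alpha A$, $\beta CC^T$ and $\tau I$, for which (3.1) reads

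$$
4\max\{\alpha,\beta\lambda_{\max}(M_h)\}\le\tau/\lambda_{\min}(S).
$$

On uniform two-dimensional meshes, $\lambda_{\max}(M_h)=O(h^2)$. Testing $S=\nu^{-1}K_hM_h^{-1}K_h+M_h$ on the lowest eigenvector of $(K_h,M_h)$ gives $\lambda_{\min}(S)=O(h^2)$. For fixed parameters, we therefore have $\delta_{\rm GSS}<\delta_{\rm I}<\delta_{\rm II}$ on all sufficiently fine meshes.

## 6 An example with the preconditioned GMRES method

Krylov acceleration does not always remove the cost of relaxation. We consider unrestarted, right-preconditioned GMRES in exact arithmetic, with zero initial guess and residuals $\mathbf r_k$.

**Theorem 6.1.** *For all $m\ge2$, $\omega>0$ and $\varepsilon\in(0,1)$, there are a DSPP with $n=l=m$ and a shift $\Theta=tI$ with the following properties.*

*(i) With GSS, GMRES terminates within three steps for every right-hand side.*

*(ii) For each of RGSS-I and RGSS-II, there is a nonzero right-hand side with $\|\mathbf r_{m-1}\|\ge(1-\varepsilon)\|\mathbf r_0\|$.*

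*Proof.* For $0<a<1$, set $d=3-a$ and

$$
\mathcal B(a)=\begin{bmatrix}a&0&b\\0&d&c\\-b&-c&0\end{bmatrix},\qquad b^2=\frac{(1-a)^3}{d-a},\qquad c^2=\frac{(d-1)^3}{d-a}.
$$

The characteristic polynomial of $\mathcal B(a)$ is

$$
\theta(\theta-a)(\theta-d)+b^2(\theta-d)+c^2(\theta-a).
$$

It has the same two leading coefficients as $(\theta-1)^3$ and agrees with it at $\theta=a$ and $\theta=d$. Hence it equals $(\theta-1)^3$, and in particular $b^2d+c^2a=1$.

Let $\mathcal B$ be the direct sum of the matrices $\mathcal B(s^j)$, $j=1,\dots,m$, permuted into the form (1.1). Take $t=s^{-m-1}$, where $s>0$ is small. Then $(\mathcal B-I)^3=0$. The matrix $\mathcal B\mathcal P^{-1}=(\omega I+t\mathcal B^{-1})^{-1}$ thus has a minimal polynomial of degree at most three, which proves (i).

For a single block, $S^{-1}=ad\sim3a$ as $a\to0$. The corresponding matrix $\mathcal C$ has determinant $1/a$ and trace $d+b^2/a\sim1/(3a)$. So $\mathcal C^{-1}$ also has a real eigenvalue asymptotic to $3a$.

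Fix either relaxed variant. In the $j$th block, its preconditioned matrix has a real unit eigenvector $v_j$ with eigenvalue $\mu_j\sim s^{m+1-j}/3$ as $s\to0$. The vectors $v_j$ are orthonormal. Following Greenbaum [13], put

$$
\ell_j=\prod_{k\ne j}\frac{\mu_k}{\mu_k-\mu_j},\qquad\Lambda=\sum_j|\ell_j|,\qquad\mathbf b=\sum_j\sqrt{|\ell_j|/\Lambda}\;v_j .
$$

Then $\|\mathbf b\|=1$. Since $\mu_j/\mu_{j+1}\to0$, we have $\ell_1\to1$ and $\ell_j\to0$ for $j>1$, so $\Lambda\to1$. Let $q$ be any polynomial of degree at most $m-1$ with $q(0)=1$. Lagrange interpolation and the Cauchy–Schwarz inequality give

$$
1=\sum_j\ell_jq(\mu_j)\le\Lambda\,\|q(\mathcal B\mathcal P^{-1})\mathbf b\| .
$$

Hence $\|\mathbf r_{m-1}\|\ge1/\Lambda$, and (ii) holds for small $s$. ∎

**Remark 6.1.** The bound of $m+1$ steps for RGSS-II in [1] is thus nearly attained on problems that GSS solves in three. Here three cannot be replaced by two. If the GSS preconditioned matrix has a minimal polynomial of degree at most two, then $T=c_1I+c_2T^{-1}$ for some scalars $c_1,c_2$. The last diagonal block of $T^{-1}$ is zero, so $Z$ is a multiple of the identity. Then $\lambda(\lambda-\zeta)$ annihilates $\mathcal B^{-1}\operatorname{diag}(0,0,R)$, and GMRES with RGSS-II also terminates within two steps.

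## 7 Concluding remarks

For SPD diagonal blocks and $\omega\ge1$, we have determined the worst-case effect of relaxing the GSS method on its asymptotic convergence. Under (3.1), both relaxed variants are slower than GSS. For arbitrary SPD shifts, deleting both blocks multiplies the delay by at most $2m$, deleting the second costs at most order $m^\gamma$ under (4.2), and deleting the first causes at most a quadratic loss in fixed dimension. The constant $2m$ and both exponents are optimal. These results count iterations and ignore the work per step. They do not say that relaxation slows GMRES on every problem, and the delays matter only when they are not small compared with $\omega$. The exact infimum in (5.1) for $l\ge1$ remains open.

## References

[1] S. S. Ahmad and P. Khatun. A class of generalized shift-splitting preconditioners for double saddle point problems. arXiv:2408.11750, 2024.

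[2] S. S. Ahmad and P. Khatun. A robust parameterized enhanced shift-splitting preconditioner for three-by-three block saddle point problems. *J. Comput. Appl. Math.*, 459:116358, 2025.

[3] Z.-Z. Bai, J.-F. Yin, and Y.-F. Su. A shift-splitting preconditioner for non-Hermitian positive definite matrices. *J. Comput. Math.*, 24:539–552, 2006.

[4] M. Benzi and V. Simoncini. On the eigenvalues of a class of saddle point matrices. *Numer. Math.*, 103:173–196, 2006.

[5] S. Bradley and C. Greif. Classification of double saddle-point systems. arXiv:2605.14157, 2026.

[6] Y. Cao. Shift-splitting preconditioners for a class of block three-by-three saddle point problems. *Appl. Math. Lett.*, 96:40–46, 2019.

[7] Y. Cao, J. Du, and Q. Niu. Shift-splitting preconditioners for saddle point problems. *J. Comput. Appl. Math.*, 272:239–250, 2014.

[8] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38:649–655, 2017.

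[9] E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory*, 141:189–213, 2006.

[10] R. J. Duffin. A minimax theory for overdamped networks. *J. Rational Mech. Anal.*, 4:221–233, 1955.

[11] P. Freitas and P. Lancaster. On the optimal value of the spectral abscissa for a system of linear oscillators. *SIAM J. Matrix Anal. Appl.*, 21:195–208, 1999.

[12] I. Gohberg, P. Lancaster, and L. Rodman. *Indefinite Linear Algebra and Applications*. Birkhäuser, Basel, 2005.

[13] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–193, 1979.

[14] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. *Ann. Appl. Probab.*, 3:897–913, 1993.

[15] B. Jacob, M. Langer, and C. Trunk. Variational principles for self-adjoint operator functions arising from second-order systems. arXiv:1410.7083, 2014.

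[16] T. Lelièvre, F. Nier, and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*, 152:237–274, 2013.

[17] N. Nikolski. Condition numbers of large matrices, and analytic capacities. *St. Petersburg Math. J.*, 17:641–682, 2006.

[18] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1:97–116, 1976.

[19] D. K. Salkuyeh, M. Masoudi, and D. Hezari. On the generalized shift-splitting preconditioner for saddle point problems. *Appl. Math. Lett.*, 48:55–61, 2015.

[20] R. S. Varga. *Matrix Iterative Analysis*. Springer, Berlin, second edition, 2000.
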